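# Unstable but Repairable: A Logarithmic Price of Robustness for Stackelberg Commitments under Gaussian Payoff Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulinski, White and Nguyen showed that the optimal Stackelberg commitment in a generic finite game is either pure or unstable. We study how much the leader must give up to remove the instability. Take any game with $N$ leader actions, $M$ follower actions and payoffs in $[0,1]$, and add independent Gaussian noise of standard deviation $\sigma\le1$ to each follower payoff. We prove that the leader can protect against all $\delta$-best replies at an expected cost of $O(\Lambda\delta)$, where
$$\Lambda=\frac{L}{\sigma^2}\min\Big\{\log\big(1+\sigma\sqrt{N/L}\big),\ \sigma^{-2}\Big\},\qquad L=\log(eM).$$
No inducibility gap is assumed. The cost is $O(\delta\sigma^{-4}\log M)$ however large $N$ is, and the commitment is found by solving $M$ linear programs. For fixed $\varepsilon>0$ and large $M$, the bound is optimal up to a constant factor over games of at most this size, provided $L^{40}\le N\le M^{1-\varepsilon}$ and $\sigma\le L^{-40}$. In particular, with at most $n$ actions per player and $n^{-1/2+\varepsilon}\le\sigma\le(\log en)^{-40}$, the worst-case expected cost tends to zero exactly when $\delta=o(\sigma^2/\log^2n)$. For uniformly distributed noise, no logarithmic bound holds.

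## 1 Introduction

In a Stackelberg game a leader commits to a possibly randomized strategy, and a follower observes it and replies. The usual solution concept, the Strong Stackelberg Equilibrium (SSE), assumes that the follower optimizes exactly and resolves ties as the leader wishes. It can be computed by linear programming [8] and underlies much of the work on security games [23].

The standard defence of these assumptions is due to von Stengel and Zamir [22]. In a generic game, the leader can make the desired reply strictly optimal at an arbitrarily small cost. Bulinski, White and Nguyen [7] showed that such an adjustment is really needed: generically, a mixed optimal commitment has a second best reply that hurts the leader. They observe that a tiny adjustment gives no protection against a follower who makes small errors. They therefore point to robust solution concepts, such as that of Gan, Han, Wu and Xu [11], while cautioning that these do not scale.

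This leaves a quantitative question. *How large can the follower's errors be before the SSE of a generic game stops being a useful prediction?* If the tolerable error shrinks polynomially or exponentially with the size of the game, genericity offers little comfort in applications. We answer the question in the smoothed model of Spielman and Teng [21]. An arbitrary game with payoffs in $[0,1]$ is fixed, and each follower payoff then receives independent Gaussian noise of standard deviation $\sigma\le1$.

**Main results.** Theorem 2.4 shows that the equilibrium reply can typically be induced with a margin of order $1/\Lambda$, with $\Lambda$ as in the abstract. For errors $\delta\ll1/\Lambda$, an unstable commitment can therefore be repaired by moving a small amount of probability. Theorem 2.5 shows that errors of size $\delta$, whether hostile or helpful, change the leader's optimal payoff by $O(\Lambda\delta)$ in expectation. For fixed $\sigma$, the factor $\Lambda$ is $O(\log M)$ uniformly in the number $N$ of leader actions.

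Theorem 2.6 gives a matching lower bound for large $M$ when $(\log eM)^{40}\le N\le M^{1-\varepsilon}$ and $\sigma\le(\log eM)^{-40}$. In this range, once $\Lambda\delta$ is large, there are games whose SSE value is $1$ and whose robust value is $0$ with high probability.

Earlier quantitative guarantees depend on the geometry of the best-response regions. Those of [11, 13, 24] use an *inducibility gap*, which requires every follower action to be strictly optimal against some commitment. Those of [18] use the shape of the optimal region. The Gaussian model was used in [1] to verify a singular-value condition for Stackelberg games, with a bound exponentially small in the number of follower actions. General smoothed estimates for the condition number of a linear program [10] lose polynomial factors in the dimension.

Our proof starts from a familiar principle: raising the winner leaves it the winner. This underlies the isolation lemma [17] and its smoothed versions [2], and is related to Gaussian anti-concentration [19, 3]. Raising a whole column of the follower's matrix gives the bound $O(\delta\sqrt{N\log M}/\sigma)$. The new step removes the polynomial dependence on $N$. We show that each reply either can be induced with a large margin, or can be strengthened by raising only a few of its payoffs.

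**Applications to imperfect followers.** In the same smoothed model, linear programming approximates the robust equilibrium value of [11] to within $O(\Lambda\delta)$ in expectation. We also obtain guarantees, with no inducibility assumption, against followers who respond quantally, who learn, or who see only samples of the commitment.

## 2 Background and statement of new results

### 2.1 Basic setup: Stackelberg games and margins

The leader has actions $[N]=\{1,\dots,N\}$ and the follower has actions $[M]$, where $M\ge2$. Their payoff matrices are $A\in[0,1]^{N\times M}$ and $B\in\mathbb R^{N\times M}$, with columns $A_j$ and $B_j$. A commitment is a probability vector $x\in\mathbb R^N$. Define the **margin** of reply $j$ at $x$, and its largest value, by
$$\mu_j(x)=\min_{k\ne j}x\cdot(B_j-B_k),\qquad \Gamma_j=\max_x\mu_j(x).$$
The function $\mu_j$ is concave. Reply $j$ is a best reply if $\mu_j(x)\ge0$. Following [11], it is a **$\delta$-best reply** if $\mu_j(x)>-\delta$.

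**Definition 2.1.** For $\delta>0$, a commitment $x$ is **$\delta$-stable** with reply $j$ if $\mu_j(x)\ge\delta$. For $s\in\mathbb R$, put
$$\mathcal V_j(s)=\max\{x\cdot A_j:\mu_j(x)\ge s\},\qquad \mathcal V(s)=\max\{0,\mathcal V_1(s),\dots,\mathcal V_M(s)\},$$
where $\max\emptyset=-\infty$. The **SSE value** and the **$\delta$-robust value** [11] are
$$\mathcal H=\mathcal V(0),\qquad \mathcal R_\delta=\sup_x\ \min\{x\cdot A_j:\mu_j(x)>-\delta\}.$$

A $\delta$-stable commitment has only one $\delta$-best reply. Hence
$$\mathcal V(\delta)\le\mathcal R_\delta\le\mathcal H\le\mathcal V(-\delta).\tag{1}$$

### 2.2 Background: generic games and the inducibility gap

An optimal commitment is *unstable* in the sense of [7] if some best reply to it pays the leader less than $\mathcal H$.

**Theorem 2.2** (Bulinski, White and Nguyen [7]). *For Lebesgue-almost all $(A,B)$, the optimal commitment is unique. It is stable if it is pure, and unstable otherwise.*

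Gan et al. [11, Theorem 1] prove that $\mathcal H-\mathcal R_\delta\le\delta/\min_j\Gamma_j$ whenever $\delta<\min_j\Gamma_j$. They mix the optimal commitment with one that induces the same reply strictly, a device we also use. Their hypothesis is not generic, since it fails as soon as one follower action is strictly dominated.

### 2.3 Stability properties of smoothed Stackelberg games

**Definition 2.3.** Let $0<\sigma\le1$. A **$\sigma$-smoothed game** is a pair $(A,B)$ with $B=\bar B+\sigma G$. Here $A,\bar B\in[0,1]^{N\times M}$ are arbitrary fixed matrices, and $G$ has independent standard normal entries. Throughout,
$$L=\log(eM),\qquad r=\frac{N\sigma^2}{L},\qquad \Lambda=\frac L{\sigma^2}\min\{\log(1+\sqrt r),\ \sigma^{-2}\}.$$

Note that
$$\Lambda\le\min\Big\{\frac{\sqrt{NL}}{\sigma},\ \frac{L\log(2N)}{\sigma^2},\ \frac{L}{\sigma^4}\Big\}.$$
By conditioning, our upper bounds also hold when $A$ is random and independent of $G$. If $A$ has a density, Theorem 2.2 applies to the same game. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

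**Theorem 2.4.** *In a $\sigma$-smoothed game, let $J$ be the equilibrium reply, that is, the smallest $j$ with $\mathcal V_j(0)=\mathcal H$. Then for every $s>0$,*
$$\mathbb P(\Gamma_J<s)\le C\Lambda s.$$
*Consequently, for $\delta>0$ and $0<\theta\le1$, the following holds with probability at least $1-C\Lambda\delta/\theta$. Every optimal commitment with reply $J$ lies within total variation distance $\theta$ of a $\delta$-stable commitment with the same reply.*

**Theorem 2.5.** *In every $\sigma$-smoothed game and for every $\delta>0$,*
$$\mathbb E[\mathcal V(-\delta)-\mathcal V(\delta)]\le C\Lambda\delta.$$
*In particular, $\mathbb E[\mathcal H-\mathcal R_\delta]\le C\Lambda\delta$.*

Thus all four values in (1) are close when $\delta\ll1/\Lambda$.

### 2.4 Sharpness of the bounds

**Theorem 2.6.** *For each $\varepsilon\in(0,1)$ there are constants $c,C,M_0>0$ with the following property. Suppose that*
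$$M\ge M_0,\qquad L^{40}\le N\le M^{1-\varepsilon},\qquad 0<\sigma\le L^{-40},\qquad 0<\delta\le\tfrac12.$$
*Then some $\sigma$-smoothed game with at most $N$ leader actions and at most $M$ follower actions satisfies*
$$\mathbb P(\mathcal H=1,\ \mathcal R_\delta=0,\ \Gamma_J<\delta)\ge\max\Big\{c\min(1,\Lambda\delta),\ 1-\frac C{\Lambda\delta}-\frac1M\Big\}.$$

**Corollary 2.7.** *Fix $\varepsilon\in(0,\frac12)$. Let $n$ be large and let $n^{-1/2+\varepsilon}\le\sigma\le(\log en)^{-40}$. Over all $\sigma$-smoothed games with at most $n$ actions per player,*
$$\sup\ \mathbb E[\mathcal H-\mathcal R_\delta]=\Theta\Big(\min\Big\{1,\frac{\delta\log^2n}{\sigma^2}\Big\}\Big)$$
*for every $\delta>0$, with constants depending only on $\varepsilon$.*

*Proof.* The upper bound is Theorem 2.5. For the lower bound, we may assume $\delta\le\frac12$, since $\mathcal R_\delta$ is nonincreasing in $\delta$. Apply Theorem 2.6 with $M=n$ and $N=\lfloor n^{1-\varepsilon}\rfloor$. Then $r\ge n^\varepsilon/(2L)$, so $\Lambda\ge c\sigma^{-2}\log^2n$. ∎

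## 3 Applications to imperfect followers

Throughout this section the game is $\sigma$-smoothed. Let $x_\delta$ be a $\delta$-stable commitment attaining $\mathcal V(\delta)$. If none exists, let $x_\delta$ be arbitrary. In that case $\mathcal V(\delta)=0$, and the comparisons with $\mathcal V(\delta)$ below are trivial.

In the worst case, the robust equilibrium problem has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$ [11]. By contrast, (1) and Theorem 2.5 give the following at once.

**Corollary 3.1.** *The commitment $x_\delta$ is found by solving $M$ linear programs. Its worst payoff against a $\delta$-best reply is within $C\Lambda\delta$ of both $\mathcal R_\delta$ and $\mathcal H$ in expectation.*

The next statement uses the standard passage from regret to approximate best replies [9, 13], with Theorem 2.5 replacing the nondegeneracy assumptions.

**Corollary 3.2.** *Let $\beta>0$ and $\delta=\sqrt{\beta/\Lambda}$.*

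1. *Suppose the follower answers $x_\delta$ with any mixed reply whose payoff is within $\beta$ of optimal. Then the leader's expected payoff is at least $\mathbb E\mathcal H-C\sqrt{\Lambda\beta}$.*
2. *Suppose that in repeated play the follower's expected average swap regret is at most $\beta$. Then the leader's expected average payoff is at most $\mathbb E\mathcal H+C\sqrt{\Lambda\beta}$.*

*Proof.* In (1), the follower leaves the intended reply with probability at most $\beta/\delta$. The leader therefore receives at least $\mathcal V(\delta)-\beta/\delta$.

In (2), let $\pi_j$ be the frequency of reply $j$, and let $x^j$ be the leader's average strategy in those rounds. The average swap regret is $\sum_j\pi_j(-\mu_j(x^j))_+$. So the replies with $\mu_j(x^j)<-\delta$ have expected total frequency at most $\beta/\delta$. Every other reply has $x^j\cdot A_j\le\mathcal V(-\delta)$.

Theorem 2.5 finishes both parts. ∎

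Part (1) covers the time average of a learner with average external regret $\beta$. It also covers logit response at temperature $T$, for which one can take $\beta=T\log M$.

Finally, consider a follower who sees only samples of the commitment. The construction in [18] needs more samples than the effective dimension of the leader's strategy space. For fixed $\sigma$ and fixed accuracy, polylogarithmically many suffice in a smoothed game.

**Corollary 3.3.** *Let $0<\varepsilon<1$ and $\delta=\varepsilon/\Lambda$. Suppose the follower best responds to the empirical distribution of $K\ge C\varepsilon^{-2}\Lambda^2\log^2(NM/\varepsilon)$ independent draws from $x_\delta$. Then the leader's expected payoff is at least $\mathbb E\mathcal H-C\varepsilon$.*

*Proof.* With probability at least $1-\varepsilon$, the entries of $B$ lie in an interval of length $b\le C\sqrt{\log(NM/\varepsilon)}$. On this event, Hoeffding's inequality bounds the probability of an unintended reply by $M\exp(-K\delta^2/(2b^2))\le\varepsilon$. Now apply Theorem 2.5. ∎

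## 4 Some examples illustrating Theorem 2.5

**Example 4.1.** Let $M=2$, $A_1=\mathbf 1$ and $A_2=0$. Let $\bar B_1=(1-\theta)\mathbf 1$ and $\bar B_2=\mathbf 1$, where $\theta\in[0,1]$. With $\theta=0$ and no noise, $\mathcal H=1$ and $\mathcal R_\delta=0$. A small perturbation of $A$ barely changes this, so it is the follower's payoffs that must be perturbed.

With noise, $\mathcal H-\mathcal R_\delta=\mathbb 1\{0\le\Gamma_1<\delta\}$ and $\Gamma_1=\sqrt2\,\sigma\xi-\theta$, where $\xi$ is the maximum of $N$ standard normals. This maximum is near $\sqrt{2\log N}$ and fluctuates on the scale $1/\sqrt{\log N}$. A well-chosen $\theta$ therefore makes $\Gamma_1$ of order $\sigma/\sqrt{\log N}$. Since $\theta\le1$, such tuning is possible only while $\log N=O(\sigma^{-2})$. This is the origin of the minimum in $\Lambda$.

**Example 4.2.** Let $M=N+1$, and let $\bar B$ consist of the identity matrix followed by the constant column $1/N$. Without noise, the last column is a best reply only to the uniform commitment. At that commitment the noise averages down to $\sigma/\sqrt N$, which suggests a polynomially small margin.

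However, the leader can put extra weight on the rows where the noise favours the last column. In the notation of the next section, this column has $Q_j\ge cN\sigma^2$ when $N\sigma^2\gg\log N$, because any probability vector $y$ has $y_i\le2/N$ on at least half of the rows. Lemma 5.2 then gives a margin of at least $\sigma/\sqrt{\log(eN)}$ with high probability.

## 5 Proof of Theorem 2.4 and Theorem 2.5

Call a Borel map $J:\mathbb R^{N\times M}\to[M]$ a **monotone selection** if $J(B')=J(B)$ whenever $B'$ arises from $B$ by increasing entries of column $J(B)$. Raising column $j$ cannot decrease $\mathcal V_j(s)$, and cannot increase $\mathcal V_k(s)$ for $k\ne j$. So for fixed $s\le0$, the smallest maximizer of $\mathcal V_j(s)$ is a monotone selection.

**Proposition 5.1.** *In a $\sigma$-smoothed game, let $J$ be any monotone selection and put $f(s)=\max\{0,\mathcal V_J(s)\}$. Then $\mathbb E[f(-\delta)-f(\delta)]\le C\Lambda\delta$ for all $\delta>0$.*

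*Proof of the two theorems from Proposition 5.1.* For Theorem 2.5, let $J$ be the smallest maximizer of $\mathcal V_j(-\delta)$. Then $f(-\delta)=\mathcal V(-\delta)$ and $f(\delta)\le\mathcal V(\delta)$.

For Theorem 2.4, let $J$ be the equilibrium reply of the given game. Apply the proposition to this selection with the leader's matrix replaced by the all-ones matrix. Then $f(s)=\mathbb 1\{\Gamma_J\ge s\}$, and $f(-s)=1$ for $s>0$. This gives the first assertion. For the second, suppose that $\mu_J(z)\ge\delta/\theta$ and $\mu_J(x)\ge0$. By concavity, $(1-\theta)x+\theta z$ is $\delta$-stable with reply $J$. ∎

### 5.1 Raising one column

To prove Proposition 5.1, it suffices to show that
$$\mathbb E[f(s)-f(s+h)]\le C\Lambda h+O(h^2)\qquad(-\delta\le s<s+h\le\delta)\tag{2}$$
as $h\to0$. The constant in $O(h^2)$ may depend on the game, but not on $s$. Indeed, we can then sum (2) over finer and finer partitions of $[-\delta,\delta]$.

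Write $f_{j,s}=\mathbb 1\{J=j\}f(s)$, regarded as a function of $B$. Suppose that a map $T$ of matrices has three properties.

- It changes only column $j$, and it does not decrease any entry.
- If $\mu_j(x)\ge s$ in $B$, then $\mu_j(x)\ge s+h$ in $TB$.
- For some function $\rho>0$, we have $\mathbb E\,g(B)=\mathbb E[\rho(B)g(TB)]$ for all bounded Borel $g$.

The first two properties give $f_{j,s+h}\circ T\ge f_{j,s}$. The third then gives
$$\mathbb E[f_{j,s}-f_{j,s+h}]\le\mathbb E[f_{j,s}(1-\rho)]\le\mathbb E[\mathbb 1\{J=j\}(1-\rho)_+].\tag{3}$$

This settles the case $r\le1$. Let $T$ add $h$ to every entry of column $j$. Then
$$1-\rho\le-\log\rho=\frac h\sigma\sum_iG_{ij}+\frac{Nh^2}{2\sigma^2}.$$
Sum (3) over $j$ and use $\mathbb E\max_j|\sum_iG_{ij}|\le\sqrt{2NL}$. This proves (2), because $\Lambda\ge c\sqrt{NL}/\sigma$ when $r\le1$.

From now on $r>1$. Put
$$\ell=\min\{\log(er),\sigma^{-2}\}\ge1,\qquad\eta=\sigma/\sqrt\ell\le1.$$
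Then $L/\eta^2\le C\Lambda$. If $\delta>\eta/4$, then $\Lambda\delta\ge c$ and the proposition is trivial. We therefore assume $\delta\le\eta/4$.

### 5.2 Two kinds of reply

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. We use the elementary bounds
$$\frac{\varphi(u)}{\bar\Phi(u)}\le1+u_+\quad(u\in\mathbb R),\qquad \bar\Phi(\tau+u)\le e^{-\tau u-u^2/2}\,\bar\Phi(\tau)\quad(\tau,u\ge0).\tag{4}$$
If $X$ is a normal variable of mean $a$ and variance $\varsigma^2$ conditioned to be positive, then
$$\mathbb P(X>a_++\varsigma u)\le e^{-u^2/2}\quad(u\ge0),\qquad \mathbb EX^4\le C(\mathbb EX^2)^2.\tag{5}$$
The first bound follows from (4). The second holds for every log-concave variable, by Borell's lemma [6, Chapter 2].

Fix a reply $j$ and define
$$Q_j=\min_y\ \sum_{i=1}^N\mathbb E\big(B_{ij}-(By)_i-\eta\big)_+^2,$$
where $y$ ranges over probability vectors on $[M]$ with $y_j=0$. The squared positive part is the potential familiar from Blackwell approachability [4]. Fix a minimizer $y$. Both $Q_j$ and $y$ are deterministic. Put
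$$Z_i=B_{ij}-(By)_i,\qquad w_i=(Z_i-\eta)_+,\qquad v_i=(Z_i+\eta)_+.$$
The $Z_i$ are independent normal variables. Their means $a_i$ lie in $[-1,1]$, and their common variance is $\varsigma^2=\sigma^2(1+\|y\|_2^2)\in[\sigma^2,2\sigma^2]$.

When $Q_j$ is large, the weights $w_i$ give a commitment with a large margin.

**Lemma 5.2.** $\mathbb P(\Gamma_j<\eta)\le Me^{-cQ_j}$.

*Proof.* Fix $k\ne j$. Put $U_i=B_{ij}-B_{ik}-\eta$ and $Y_i=w_iU_i$. The $Y_i$ are independent. Differentiating at the minimizer $y$ in the direction of the $k$th vertex gives
$$\sum_i\mathbb E\big[w_i(B_{ik}-(By)_i)\big]\le0.$$
Since $U_i=(Z_i-\eta)-(B_{ik}-(By)_i)$, it follows that $\sum_i\mathbb EY_i\ge\sum_i\mathbb Ew_i^2=Q_j$.

By Gaussian regression, $U_i=\mathbb EU_i+b(Z_i-a_i)+\zeta'$. Here $|b|\le\sqrt2$, and $\zeta'$ is centred normal, has variance at most $2$, and is independent of $Z_i$. On the event $w_i>0$ we have $|Z_i-a_i|\le w_i+2$, and hence
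$$|U_i|\le C(1+w_i+|\zeta'|).$$
By the tail bound in (5), for $0\le t\le c$ the variable $U_i^2e^{t|Y_i|}$ has second moment at most $C$ conditionally on $w_i>0$. Cauchy–Schwarz and the moment bound in (5) now give
$$\mathbb E[Y_i^2e^{t|Y_i|}]\le C\,\mathbb P(w_i>0)\,\mathbb E[w_i^4\mid w_i>0]^{1/2}\le C\,\mathbb Ew_i^2.$$
Using $e^{-u}\le1-u+u^2e^{|u|}$ and taking $t$ to be a small constant, we obtain
$$\mathbb P\Big(\sum_iY_i\le0\Big)\le\prod_i\mathbb Ee^{-tY_i}\le e^{-tQ_j+Ct^2Q_j}\le e^{-cQ_j}.$$
If $\sum_iY_i>0$ for every $k\ne j$, then $w\ne0$ and $\mu_j(w/\|w\|_1)>\eta$. A union bound over $k$ completes the proof. ∎

When $Q_j$ is small, we will raise column $j$ along $v$. The resulting change of measure is controlled by
$$D^j=\sum_iD_i,\qquad D_i=G_{ij}v_i/\sigma-\mathbb 1\{v_i>0\}.$$

**Lemma 5.3.** *For $|t|\le c$,*
$$\mathbb Ee^{tD^j}\le\exp\big(Ct^2(Q_j+L)/\eta^2\big).$$
*In particular, $\mathbb E(D^j)^2\le C(Q_j+L)/\eta^2$.*

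*Proof.* The $D_i$ are independent. Gaussian integration by parts in $G_{ij}$ shows that they are centred. Put $\kappa_i=\mathbb Ev_i^2/\sigma^2+\mathbb P(v_i>0)$. We first show that
$$\mathbb Ee^{tD_i}\le e^{Ct^2\kappa_i}\qquad(|t|\le c).\tag{6}$$
Write $Z_i=a_i+\varsigma\zeta$ and $\tau=(-\eta-a_i)/\varsigma$, so that $v_i=\varsigma(\zeta-\tau)_+$. Also write $G_{ij}=(\sigma/\varsigma)\zeta+\zeta'$, where $\zeta'$ is centred normal, has variance at most $1$, and is independent of $\zeta$.

Suppose that $\tau\ge0$. Then $D_i=0$ unless $X=\zeta-\tau$ is positive, in which case
$$|D_i|\le1+\sqrt2\,X(\tau+X+|\zeta'|).$$
By (4), conditionally on $X>0$ the variables $\tau X$, $X^2$ and $\zeta'^2$ have exponential tails with absolute constants. Hence $\mathbb E[D_i^2e^{c|D_i|}]\le C\,\mathbb P(v_i>0)$, which gives (6).

Suppose that $\tau<0$. Then $(\zeta-\tau)_+=|\tau|+\max(\zeta,\tau)$. So $D_i=(\varsigma/\sigma)|\tau|G_{ij}+D_i'$, where $D_i'$ is centred and $|D_i'|\le1+\sqrt2|G_{ij}\zeta|$. Cauchy–Schwarz gives $\mathbb Ee^{tD_i}\le e^{Ct^2(1+\tau^2)}$. The event $\zeta\ge0$ shows that $\kappa_i\ge(1+\tau^2)/2$, so (6) holds again.

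It remains to bound $\sum_i\kappa_i$. Since $v_i\le w_i+2\eta\,\mathbb 1\{v_i>0\}$ and $\eta\le\sigma$,
$$\kappa_i\le2\,\mathbb Ew_i^2/\eta^2+9\,\bar\Phi(\tau).$$
If $\tau\le\sqrt{2\ell}$, the first bound in (4) gives
$$\bar\Phi(\tau)\le C\,\bar\Phi(\tau+3/\sqrt\ell)\le C\,\mathbb P(Z_i>2\eta)\le C\,\mathbb Ew_i^2/\eta^2.$$
If $\tau>\sqrt{2\ell}$, then $\ell<\sigma^{-2}$, because $\tau\le1/\sigma$. Hence $\ell=\log(er)$ and
$$\bar\Phi(\tau)\le e^{-\ell}\le L/(N\sigma^2)\le L/(N\eta^2).$$
Summing over $i$ gives $\sum_i\kappa_i\le C(Q_j+L)/\eta^2$. The second moment bound follows by letting $t\to0$. ∎

### 5.3 Proof of Proposition 5.1

Let $\lambda=2h/\eta$, and let $T$ replace $B_j$ by $B_j+\lambda v$. If $\mu_j(x)\ge s\ge-\eta/4$, then
$$x\cdot v\ge x\cdot(B_j-By)+\eta\ge\mu_j(x)+\eta\ge\eta/2.$$
So $T$ increases the margin of every such $x$ by at least $h$.

With the other columns fixed, $T$ acts on each $G_{ij}$ as an increasing piecewise linear bijection of $\mathbb R$, with slope $1+\lambda\mathbb 1\{v_i>0\}$. The change of variables formula therefore holds with
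$$\rho=\prod_i(1+\lambda\mathbb 1\{v_i>0\})\exp\Big(-\frac{\lambda G_{ij}v_i}\sigma-\frac{\lambda^2v_i^2}{2\sigma^2}\Big).$$
Using $1-\rho\le-\log\rho$ and $\log(1+\lambda)\ge\lambda-\lambda^2/2$, we get
$$(1-\rho)_+\le\lambda|D^j|+\lambda^2\big(N+\|v\|_2^2/\sigma^2\big).\tag{7}$$
The last term has expectation $O(h^2)$.

Call $j$ **light** if $Q_j\le C_1L$ and **heavy** otherwise, where $C_1\ge1$ is a large absolute constant.

*Light replies.* Lemma 5.3 with $t=c\eta$ gives
$$\mathbb E\max_{j\text{ light}}|D^j|\le\frac{\log(2M)}t+\frac{CtL}{\eta^2}\le\frac{CL}\eta.$$
The events $\{J=j\}$ are disjoint, so (3) and (7) yield
$$\sum_{j\text{ light}}\mathbb E[f_{j,s}-f_{j,s+h}]\le ChL/\eta^2+O(h^2).\tag{8}$$

*Heavy replies.* Put $\chi=\min\{1,(2-2\Gamma_j/\eta)_+\}$. Thus $\chi=1$ when $\Gamma_j\le\eta/2$, and $\chi=0$ when $\Gamma_j\ge\eta$.

Suppose that $\Gamma_j>\eta/2$ and $h\le\eta/4$. Given $x$ with $\mu_j(x)\ge s$, mix it with weight $4h/\eta$ on a maximizer of $\mu_j$. Since $s\le\eta/4$, the new margin is at least $s+h$. The leader loses at most $4h/\eta$. Therefore
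$$(f_{j,s}-f_{j,s+h})(1-\chi)\le(4h/\eta)\,\mathbb 1\{J=j\}.\tag{9}$$

For the remaining part, apply the change of variables to $f_{j,s+h}\chi$. This gives
$$\mathbb E[(f_{j,s}-f_{j,s+h})\chi]\le\mathbb E[f_{j,s}(\chi-\rho\,(\chi\circ T))].$$
The map $T$ increases $\Gamma_j$ by an amount between $0$ and $\lambda\|v\|_\infty$. Hence
$$\chi-\rho\,(\chi\circ T)=(\chi-\chi\circ T)+(1-\rho)(\chi\circ T)\le\mathbb 1\{\Gamma_j<\eta\}\Big(\frac{2\lambda\|v\|_\infty}\eta+(1-\rho)_+\Big).$$
We have $\|v\|_\infty\le\|w\|_2+2\eta$ and $\mathbb E\|w\|_2^2=Q_j\ge L$. By Cauchy–Schwarz, (7) and Lemmas 5.2 and 5.3,
$$\mathbb E[(f_{j,s}-f_{j,s+h})\chi]\le\frac{C\lambda}\eta\sqrt{Q_jMe^{-cQ_j}}+O(h^2)\le\frac{Ch}{\eta^2M}+O(h^2),\tag{10}$$
provided $C_1$ is large enough.

Sum (9) and (10) over the heavy replies and add (8). Since $L/\eta^2\le C\Lambda$, this proves (2). ∎

## 6 Proof of Theorem 2.6

In this section constants may depend on $\varepsilon$, and $M$ is large. We construct a game in which the leader must spread probability almost evenly over $k$ groups of rows. The best available margin then behaves like a maximum of averages of maxima, and it is concentrated in a window of width $O(1/\Lambda)$. An offset places this window just above zero.

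### 6.1 The construction

For a small constant $c_0\in(0,1]$, put
$$q=\lfloor M/2\rfloor,\qquad m=\lceil\sqrt r\,\rceil,\qquad k=\Big\lfloor c_0\min\Big\{\frac Nm,\frac{L\log(em)}{\sigma^2}\Big\}\Big\rfloor,$$
$$\alpha=k^{-1/2},\qquad\omega=\frac{\sigma\alpha}{\sqrt{L\log(em)}}.$$
If $r\le1$, then $m=1$ and $k$ is of order $N$. If $r>1$, then $N/m\ge L\sqrt r/(2\sigma^2)$, so $k$ is of order $L\log(em)/\sigma^2$. In both cases $\log(em)\le L$, and
$$km\le N,\qquad k\ge cL^{40},\qquad\sigma\le L\alpha,\qquad\sigma\alpha/L\le\omega\le C/\Lambda.\tag{11}$$

For $t\ge1$ and $d\in\mathbb R^k$, define
$$\|d\|_*=\max\{z\cdot d:\|z\|_\infty\le1,\ \|z\|_2\le t\}.$$
Note that $\|d\|_*\ge\|d\|_2$. We use two published results.

- **Montgomery-Smith [16].** If $e$ is uniform on $\{\pm1\}^k$, then $\mathbb P(e\cdot d\ge4c_2\|d\|_*)\ge c\exp(-Ct^2)$ for all $d$. The constants $c_2,c,C$ here are absolute.
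- **The $\epsilon$-net theorem [12].** Take $q\ge8/p$ independent samples from a distribution on $\mathbb R^D$. The probability that they miss some halfspace of measure at least $p$ is at most $2(2q+1)^{D+1}2^{-pq/2}$.

Fix $t=c_1\sqrt L$, with $c_1$ so small that the first probability is at least $2M^{-\varepsilon/3}$. Let $W$ be a $km\times q$ matrix of independent standard normals. The next lemma is a variant of known inclusions for random polytopes [14].

**Lemma 6.1.** *There is a matrix $S\in[-\frac12,\frac12]^{k\times q}$ whose columns sum to zero and satisfy*
$$\big|S_h\cdot S_{h'}/k-\tfrac1{16}\mathbb 1\{h=h'\}\big|\le L\alpha\qquad\text{for all }h,h',\tag{12}$$
*such that, with probability at least $1-e^{-\sqrt M/2}$ over $W$,*
$$\max_h\,(S_h\cdot d+\sigma W_h\cdot x)\ge c_2\|d\|_*\qquad\text{for all }d\perp\mathbf 1\text{ and all }x\in\mathbb R^{km}.\tag{13}$$

*Proof.* Take independent uniform sign vectors $e_1,\dots,e_q\in\{\pm1\}^k$ with coordinate averages $\bar e_h$, and put $S_h=(e_h-\bar e_h\mathbf 1)/4$. By Hoeffding's inequality, with probability $1-o(1)$ all the numbers $|\bar e_h|$ and $|e_h\cdot e_{h'}|/k$ with $h\ne h'$ are at most $3\sqrt L\alpha$. This implies (12).

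For any $d$ and $x$, the halfspace $\{(e,w):e\cdot d/4+\sigma w\cdot x\ge c_2\|d\|_*\}$ contains $(e_h,W_h)$ with probability at least $M^{-\varepsilon/3}$. The dimension is $k+km\le2M^{1-\varepsilon}$. So with probability at least $1-e^{-\sqrt M}$, every such halfspace contains a sample. Since $S_h\cdot d=e_h\cdot d/4$ for $d\perp\mathbf 1$, this gives (13). Markov's inequality now lets us fix the signs. ∎

The game has $km$ rows, divided into $k$ groups of size $m$. Write $a(i)$ for the group of row $i$. There are two types of column.

- There are $q$ **bad** columns, with $A_{ih}=0$ and $\bar B_{ih}=\frac12+S_{a(i)h}$. Their noise matrix is $W$.
- There are $q$ **good** columns, with $A_{ij}=1$ and $\bar B_{ij}=\frac12-\theta$. Their noise vectors are $g^1,\dots,g^q$.

The offset $\theta\in[-\frac12,\frac12]$ is chosen later. For a commitment $x$, let $\bar x\in\mathbb R^k$ list the masses of the groups. Define
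$$F(g,W)=\max_x\min_h\,(\sigma x\cdot g-S_h\cdot\bar x-\sigma W_h\cdot x),\qquad F^*=\max_jF(g^j,W).$$
Thus $F^*-\theta$ is the largest amount by which a good column can beat all the bad ones. If it is nonnegative, some good column is a best reply to some commitment. If it is less than $\delta$, every commitment has a bad $\delta$-best reply. Hence
$$\theta\le F^*<\theta+\delta\quad\Longrightarrow\quad\mathcal H=1,\ \ \mathcal R_\delta=0,\ \ \Gamma_J<\delta.\tag{14}$$

### 6.2 Concentration of the margin

Let $g$ be the noise vector of one good column. Let $\xi_a$ be its largest entry in group $a$, and put $\bar\xi=\frac1k\sum_a\xi_a$. We use the classical estimate $\operatorname{Var}\xi_a\le C/\log(em)$; see [5].

**Lemma 6.2.** *The remainder $R=F(g,W)-\sigma\bar\xi$ satisfies $(\mathbb E|R-\mathbb ER|^L)^{1/L}\le\omega$. Moreover, $|F(g,W)|\le2\sigma L^2$ with probability at least $1-e^{-L^3}$.*

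*Proof.* Let $x^0$ put mass $1/k$ on the row of each group where $g$ is largest. Then $\|x^0\|_2=\alpha$.

The number $F$ is the value of a zero-sum game whose matrix has a density. The value is a Lipschitz function of the matrix. At almost every matrix the optimal pair $(x,y)$ is unique, and the gradient of the value is $xy^{\mathsf T}$ (see [15]). So $R$ is Lipschitz in $(g,W)$, and almost surely
$$|\nabla R|^2=\sigma^2\big(\|x-x^0\|_2^2+\|x\|_2^2\|y\|_2^2\big)\le3\sigma^2.\tag{15}$$

*Step 1: a good event.* With probability at least $1-e^{-L^3}$, property (13) and the following three statements hold.

(a) All entries of $g$ and $W$ have absolute value at most $L^2$, and $|W_h\cdot x^0|\le L^2\alpha$ for all $h$.

(b) The vector $z=\sigma(\xi-\mathbb E\xi)$ satisfies $\|z\|_\infty\le c_2/2$ and $\|z\|_2\le c_2t/2$.

(c) At most $Lk\sqrt\alpha$ groups are *close*, meaning that their two largest entries of $g$ differ by at most $\sqrt\alpha$. If $m=1$, no group is close.

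Statement (a) is a union bound, since $x^0$ is independent of $W$. It implies $\|z\|_\infty\le2\sigma L^2=o(1)$.

Next, $\|z\|_2$ is a $\sigma$-Lipschitz function of $g$, with mean at most $\sigma\sqrt{k\operatorname{Var}\xi_1}$. This mean is at most an absolute constant times $\sqrt{c_0L}$, and so it is at most $c_2t/4$ if $c_0$ is small. Gaussian concentration with deviation $\sigma L^2$ proves (b).

For (c), condition on the second largest entry $\xi'$ of a group. The largest entry is then a standard normal conditioned to exceed $\xi'$. By (4), the group is close with probability at most $\sqrt\alpha\,\mathbb E(2+\xi'_+)\le C\sqrt{L\alpha}$. By Chernoff's bound, (c) fails with probability at most $2^{-Lk\sqrt\alpha}\le2^{-L^4}$.

We work on this event in Steps 2 and 3.

*Step 2: $x$ is close to $x^0$.* Put
$$d=\bar x-\mathbf 1/k,\qquad\gamma=\sum_ix_i(\xi_{a(i)}-g_i)\ge0.$$
Then $d\perp\mathbf 1$ and $S_h\cdot\bar x=S_h\cdot d$. Also $\sigma x\cdot g=\sigma\bar\xi+z\cdot d-\sigma\gamma$, and $z\cdot d\le\frac{c_2}2\|d\|_*$ by (b). Testing $x^0$ for the lower bound and using (13) for the upper bound, we obtain
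$$\sigma\bar\xi-\sigma L^2\alpha\le F\le\sigma\bar\xi-\sigma\gamma-\tfrac{c_2}2\|d\|_*.\tag{16}$$
In particular $|F|\le2\sigma L^2$. By (11), we also get
$$\gamma\le L^2\alpha,\qquad\|d\|_2\le CL^3\alpha^2,\qquad\|d\|_1\le CL^3\alpha.$$

Let $b_a$ be the mass that $x$ puts on the rows of group $a$ other than its top row. Treating the close groups separately gives
$$\sum_ab_a\le\gamma/\sqrt\alpha+L\sqrt\alpha+\|d\|_1\le CL^3\sqrt\alpha.$$
Since $b_a\le\alpha^2+|d_a|$, we have $\|b\|_2^2\le\alpha^2\sum_ab_a+\|d\|_2\|b\|_2$. Hence $\|b\|_2^2\le2\alpha^2\sum_ab_a+\|d\|_2^2$, and
$$\|x-x^0\|_2^2\le\sum_a\big((d_a-b_a)^2+b_a^2\big)\le CL^6\alpha^{5/2}.$$
By (11), $\alpha^{1/4}\le CL^{-5}$. So $\|x\|_2\le2\alpha$ for large $M$.

*Step 3: $y$ is spread out.* Optimality of $y$ and (16) give, for every row $i$,
$$\sigma g_i-(Sy)_{a(i)}-\sigma(Wy)_i\le F\le\sigma L^2.$$
Thus every entry of $Sy$ is at least $-3\sigma L^2$. These entries sum to zero, so $\|Sy\|_1\le6k\sigma L^2\le6kL^3\alpha$. By (12),
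$$y_h/16-L\alpha\le S_h\cdot Sy/k\le3L^3\alpha.$$
Hence $\|y\|_2^2\le\|y\|_\infty\le64L^3\alpha$.

*Step 4: moments.* By (15), on the good event $|\nabla R|\le C\sigma L^3\alpha^{5/4}\le C\sigma\alpha L^{-2}$. The Maurey–Pisier inequality [20] states that a Lipschitz function $R$ of a standard Gaussian vector satisfies
$$(\mathbb E|R-\mathbb ER|^p)^{1/p}\le C\sqrt p\,(\mathbb E|\nabla R|^p)^{1/p}\qquad(p\ge2).$$
Take $p=L$, and use the uniform bound in (15) off the good event. Since $\alpha\ge e^{-L/2}$, for large $M$ we get
$$(\mathbb E|R-\mathbb ER|^L)^{1/L}\le C\sigma\sqrt L\,\big(\alpha L^{-2}+e^{-L^2}\big)\le\sigma\alpha/L\le\omega.\qquad∎$$

**Lemma 6.3.** *There is a deterministic $\theta_0=o(1)$ such that, for all $u>0$,*
$$\mathbb P(|F^*-\theta_0|\ge u\omega)\le C/u+1/M.$$

*Proof.* Let $X_j$ be the variable $\sigma(\bar\xi-\mathbb E\bar\xi)$ of the $j$th good column. The $X_j$ are independent and identically distributed, with standard deviation at most $C\omega\sqrt L$.

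Each $\xi_a$ has the log-concave density $m\varphi(1-\bar\Phi)^{m-1}$. So $X_j$ is log-concave, and $\Psi(s)=-\log\mathbb P(X_j>s)$ is convex and increasing. By Borell's lemma, $\xi_a-\mathbb E\xi_a$ has exponential tails on the scale $C/\sqrt{\log(em)}$. Since $k\ge L$, the inequalities of Chebyshev and Bernstein give
$$\Psi(-C\omega L)\le1,\qquad\Psi(C\omega L)\ge L.$$

Define $s_1<s_2$ by $\Psi(s_1)=\frac12\log q$ and $\Psi(s_2)=\log q$. Then $|s_1|\le C\omega L$. By convexity, the slope of $\Psi$ on $[s_1,\infty)$ is at least $(\frac12\log q-1)/(2C\omega L)\ge c/\omega$. Therefore
$$\mathbb P\big(\max_jX_j\ge s_2+u\omega\big)\le e^{-cu},\qquad\mathbb P\big(\max_jX_j\le s_2-u\omega\big)\le\exp\big(-\min\{e^{cu},\sqrt q\}\big).$$

Let $R_j$ be the remainder of the $j$th good column. Lemma 6.2 gives $\mathbb E\max_j|R_j-\mathbb ER|\le q^{1/L}\omega\le e\omega$. With $\theta_0=s_2+\sigma\mathbb E\bar\xi+\mathbb ER$, the claimed bound follows from Markov's inequality.

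Finally, $\omega=o(1)$, and by Lemma 6.2 we have $|F^*|\le2\sigma L^2=o(1)$ with probability $1-o(1)$. Hence $\theta_0=o(1)$. ∎

*Proof of Theorem 2.6.* We use (14) and the bound $\omega\le C/\Lambda$. The choice $\theta=\theta_0-\delta/2$ gives probability at least $1-C/(\Lambda\delta)-1/M$.

Alternatively, Lemma 6.3 gives an interval of length $C\omega$ around $\theta_0$ that contains $F^*$ with probability at least $\frac12$. Cover it by at most $1+C\omega/\delta$ intervals $[\theta,\theta+\delta)$ whose left endpoints lie in it. One of these has probability at least $c\min(1,\Lambda\delta)$.

Both choices of $\theta$ are deterministic and lie in $[-\frac12,\frac12]$. We take the better one. ∎

## 7 A counterexample for uniform noise

Theorem 2.2 holds for every absolutely continuous distribution, and the quantitative result of [7] uses uniform sampling. Our logarithmic bound, by contrast, depends on the law of the noise.

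**Proposition 7.1.** *Replace the Gaussian noise by independent uniform noise on $[-\sigma,\sigma]$. For every even $M\ge4$, there is a game with $N=1$ in which $\mathbb E[\mathcal H-\mathcal R_\delta]\ge\frac13$ for $\delta=8\sigma/M$.*

*Proof.* Let $\bar B$ be constant. Let the leader receive $1$ from half of the replies and $0$ from the others. By symmetry, $\mathbb E\mathcal H=\frac12$. If any reply of the second kind has noise above $\sigma-\delta$, it is a $\delta$-best reply, and $\mathcal R_\delta=0$. Hence $\mathbb E\mathcal R_\delta\le(1-4/M)^{M/2}\le e^{-2}<\frac16$. ∎

## 8 Conclusion

A mixed optimal commitment is generically unstable. After independent Gaussian perturbation of the follower's payoffs in a bounded game, however, it can be protected against errors of size $\delta$ at expected cost $O(\Lambda\delta)$, using only linear programming. In the range of Theorem 2.6, errors of order $1/\Lambda$ mark the point at which the SSE value can stop being a reliable prediction. We have not determined the exact order outside that range, for instance when $\sigma$ is constant. It also remains open which other noise distributions admit a logarithmic bound.
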